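# Pairwise Group Orthogonal Matching Pursuit for Variable Selection and Prediction with Arbitrarily Correlated Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sparse additive regression on categorical factors obtained by cutting the coordinates of a Gaussian vector into intervals. We show that this problem can be solved at the fast rate in polynomial time, with no condition on the correlation matrix. The algorithm is Group-OMP, run with a ridge term and with all pairs of features as groups. When the cut points come from a fixed finite set, such as the quartiles, its model error is $(\sigma^2+\|\bar\beta\|_2^2)\,s/n$ up to logarithmic factors. This holds for every correlation matrix and every $s$-sparse coefficient vector $\bar\beta$, and it is minimax optimal up to logarithms. For arbitrary cut points the same bound holds with $s^3$ in place of $s$. We also obtain exact group selection under a condition that involves only pairs of features. On the same class of designs, Group-OMP and Group Lasso can have error of order at least $n^{-1/2}$, however they are tuned.

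## 1 Introduction

We study regression with categorical explanatory variables, where the dummy variables of one factor form a natural group. Yuan and Lin [20] proposed the Group Lasso for this problem. Lozano, Świrszcz and Abe [15] proposed the greedy alternative Group-OMP, and proved that it selects the correct groups under an exact recovery condition. The first experiment in both papers uses factors obtained by cutting correlated Gaussian variables at their tertiles. We ask which correlations can be tolerated in this model, and find that all of them can.

The standard guarantees restrict the design. Selection results use exact recovery or irrepresentable conditions [15, 19], and the fast prediction rate $s/n$ is obtained under sparse or restricted eigenvalue conditions [9, 21]. Without such conditions, the standard polynomial-time guarantee is the slow rate, which is $\sqrt{s/n}$ up to logarithms when $\sigma$ and $\|\bar\beta\|_2$ are of order one [7]. For general designs there are lower bounds against efficient estimators with sparse output [22] and against coordinate-separable penalties [23].

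The present paper closes this gap for discretized Gaussian designs. The algorithm does not know the correlation matrix, which may be singular. The Gram matrix of the features may have many arbitrarily small eigenvalues, and both the support and the coefficients are worst case. The main technical result, Theorem 1, says that on sparse vectors the inverse of the regularized Gram matrix is controlled by the inverses of its $2\times2$ principal blocks. This inequality takes the place of the exact recovery condition, and it always holds.

Related work on ill-conditioned designs assumes walk-summability [11], a graphical model of low treewidth [12], few outlying eigenvalues [13], or a random support [5]. Clustering and orthonormalizing correlated variables was proposed in [4]. Enlarging the dictionary is the theme of [13], whose Question 2.2 asks for natural ill-conditioned families with small dictionaries. Theorem 1 provides such a family, up to logarithms and the ridge term. Closest to our proof are the bounds of Song [17] and Becchetti, Russo and Skorupinski [2] on the smallest eigenvalue of Gram matrices of Gaussian halfspaces through the origin. Those bounds also use the slow decay of Hermite coefficients. They deteriorate with the smallest angle between two features, whereas we assume no separation.

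Section 2 describes the model and the procedure. Section 3 contains the consistency results, Section 4 gives lower bounds, and Section 5 concludes.

## 2 Pairwise Group Orthogonal Matching Pursuit

Let $Z\sim\mathcal N(0,\Sigma)$ in $\mathbb R^J$, where $\Sigma$ is any correlation matrix. Factor $j$ records the position of $Z_j$ relative to finitely many cut points. We code it by the group of features $\operatorname{sign}(Z_j-t)$, one for each cut point $t$. Call these features $x_1,\dots,x_d$, and put $x_0=1$. Every additive model in the factors has the form $\langle\bar\beta,x\rangle$.

We observe $y=X\bar\beta+\nu$. The $n$ rows of $X$ are independent copies of $x$, and $\nu\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$. A group is *good* if it contains a feature with $\bar\beta_i\ne0$.

For $\lambda>0$ define
$$\tilde X=\begin{pmatrix}X/\sqrt n\\ \sqrt\lambda\,I_{d+1}\end{pmatrix},\qquad \tilde y=\begin{pmatrix}y/\sqrt n\\0\end{pmatrix},\qquad \mathcal L(\beta)=\|\tilde y-\tilde X\beta\|_2^2 .$$
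Let $\Pi_{ij}$ be the orthogonal projection onto the span of columns $i$ and $j$ of $\tilde X$. The procedure in Figure 1 is Group-OMP applied to $(\tilde X,\tilde y)$, with orthonormalized pairs as overlapping groups. Orthonormalization matters because it brings the difference of two nearly identical features to unit length. The running time is polynomial in $n$, $d$ and $\bar k$.

> **Input:** $X$, $y$, the ridge parameter $\lambda$, the number of rounds $\bar k$.
>
> **Initialization:** $T^{(0)}=\{0\}$, and $\beta^{(0)}$ minimizes $\mathcal L$ among vectors supported on $T^{(0)}$.
>
> **For** $k=1,\dots,\bar k$:
> 1. Choose $i<j$ maximizing $\|\Pi_{ij}(\tilde y-\tilde X\beta^{(k-1)})\|_2$.
> 2. Set $T^{(k)}=T^{(k-1)}\cup\{i,j\}$.
> 3. Let $\beta^{(k)}$ minimize $\mathcal L$ among vectors supported on $T^{(k)}$.
>
> **Output:** $\hat\beta=\beta^{(\bar k)}$.

Figure 1: Method *Pair-OMP*

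## 3 Consistency Results

### 3.1 Notation

Put $\ell=\ln(8dn)$, $\Gamma=\mathbb E\,xx^\top$ and
$$\|a\|_\lambda^2=a^\top\Gamma a+\lambda\|a\|_2^2 .$$
As in [15], the *model error* of $\beta$ is $(\beta-\bar\beta)^\top\Gamma(\beta-\bar\beta)$. It is at most $\|\beta-\bar\beta\|_\lambda^2$.

For $i\ge1$ we can write $x_i=\operatorname{sign}(\langle v_i,g\rangle-t_i)$, where $g$ is standard Gaussian in $\mathbb R^J$ and $v_i$ is a unit vector. Let $h_i=(v_i,t_i)\in\mathbb R^{J+1}$ and $\rho_{ij}=\langle v_i,v_j\rangle$.

A set $S\subset\{1,\dots,d\}$ has *crowding at most* $\kappa\ge1$ if the following holds. Take the $2|S|$ points $\pm h_i$, $i\in S$, and join those at distance at most $1/\kappa$. Then every component has at most $\kappa$ vertices. This property passes to subsets and does not involve the features outside $S$.

For $s\ge1$ and a set $S$ with $|S|\le s$, we consider two settings.

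* **(A)** All cut points lie in a finite set $\mathcal T$. We put $M=C_{\mathcal T}\,s\,\ell^3$.
* **(B)** The cut points are arbitrary, and $S$ has crowding at most $\kappa$. We put $M=C\kappa^2s\,\ell^4$.

Setting (B) always applies with $\kappa=2s$. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive constants, which may change from line to line. They are absolute, except in the proof for (A), where they may depend on $\mathcal T$.

### 3.2 The Population Case

In the following theorem, $\psi$ should be thought of as the vector of correlations between a residual and the features. It vanishes on the features already selected.

**Theorem 1.** *Let $\lambda\ge1/n$, and let $S$ and $M$ be as in (A) or (B). Suppose that $\psi\in\mathbb R^{d+1}$ is supported on $S$ and that*
$$|\psi_i\pm\psi_j|\le\|e_i\pm e_j\|_\lambda\qquad(0\le i<j\le d).\tag{1}$$
*Then $\langle\psi,a\rangle^2\le M\|a\|_\lambda^2$ for all $a\in\mathbb R^{d+1}$.*

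The theorem also applies, with the same $M$, to any subfamily of the features that contains $x_0$.

*Proof of Theorem 1.* We first reduce the claim to bounds on the total coefficient of clusters of features. We then obtain these bounds from the high-degree Hermite components of $f=\langle a,x\rangle$.

Put $m=\lceil4\ell\rceil$. Then $e^{-\ell}\le\lambda$ and $e^{-m}\|a\|_1^2\le\lambda\|a\|_2^2$. To handle signs, let $\Omega=\{\pm1,\dots,\pm d\}$ and $\Omega_S=S\cup(-S)$. Extend $h_i,x_i,a_i,\psi_i$ to odd functions of $i\in\Omega$. Distances in $\Omega$ are the distances $|h_i-h_j|$. Write
$$w_i=e^{-t_i^2/4},\qquad w_B=\max_{i\in B}w_i,\qquad a(B)=\sum_{i\in B}a_i .$$

We have $\mathbb E\,x_ix_j=K_{t_i,t_j}(\rho_{ij})$, where $K_{t,t'}(z)=\sum_Lc_L(t)c_L(t')z^L$ and $c_L(t)$ are the orthonormal Hermite coefficients of $\operatorname{sign}(\cdot-t)$. By symmetry, $K_{t,t'}(-z)=-K_{t,-t'}(z)$. Plackett's identity [16] says that the derivative of a bivariate normal orthant probability in the correlation is the bivariate density. Hence, for $|z|<1$,
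$$K_{t,t'}'(z)=\frac{2}{\pi\sqrt{1-z^2}}\exp\left(-\frac{(t-t')^2}{4(1-z)}-\frac{(t+t')^2}{4(1+z)}\right).\tag{2}$$

Two features with the same cut point $t$ and directions $v,v'$ therefore disagree with probability
$$\tfrac12\int_{\langle v,v'\rangle}^1K'_{t,t}\le\tfrac12e^{-t^2/2}|v-v'|.$$
It follows that $\mathbb P(x_i\ne x_j)\le C(w_i^2|h_i-h_j|+\lambda)$ whenever $|h_i-h_j|\le1/\ell$. Indeed, if $|t_i|\le\sqrt{2\ell}+1$, the normal density between $t_i$ and $t_j$ is at most $Cw_i^2$. Otherwise both features equal the same constant outside an event of probability $2e^{-\ell}$. Since $\psi_0=0$, condition (1) now gives
$$|\psi_i|\le C(w_i+\sqrt\lambda),\qquad |\psi_i-\psi_j|\le C\big(w_i|h_i-h_j|^{1/2}+\sqrt\lambda\big)\ \text{ if }|h_i-h_j|\le1/\ell .\tag{3}$$

The first lemma is a telescoping argument of the kind used to bound transport distances by hierarchical partitions [6, 10]. Call a subset of $\Omega$ *active* if it is contained in $\Omega_S$. Let $\bar p=\lceil\log_2n\rceil+1$.

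**Lemma 1.** *Let $\mathcal P_0,\dots,\mathcal P_{\bar p}$ be successively finer partitions of $\Omega$, and let $\delta_p=2^{-p}\delta_0$ with $\delta_0\le1/\ell$. Suppose that the active cells of $\mathcal P_p$ have diameter at most $\delta_p$. Suppose also that each point of $\Omega_S$ in an inactive cell of $\mathcal P_p$ is within $\delta_p$ of $\Omega\setminus\Omega_S$. Put $U_p=\sum_{B\in\mathcal P_p\text{ active}}w_B|a(B)|$. Then*
$$|\langle\psi,a\rangle|\le C\Big(U_0+\sum_{p=1}^{\bar p}\sqrt{\delta_p}\,U_p+\ell\sqrt s\,\|a\|_\lambda\Big).$$

*Proof of Lemma 1.* On each active cell of $\mathcal P_p$, let $\psi^p$ equal the value of $\psi$ at one point of that cell. Let $\psi^p=0$ on inactive cells. By (3),
$$|\psi_i-\psi_i^p|\le C(w_i\sqrt{\delta_p}+\sqrt\lambda)\,\mathbf 1\{i\in\Omega_S\}.$$
The difference $\psi^p-\psi^{p-1}$ is constant on the cells of $\mathcal P_p$. It vanishes on the inactive ones, because their parents are inactive. Substitute
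$$\psi=\psi^0+\sum_{p\ge1}(\psi^p-\psi^{p-1})+(\psi-\psi^{\bar p})$$
into $2\langle\psi,a\rangle=\sum_{i\in\Omega}\psi_ia_i$, and note that $\delta_{\bar p}\le\lambda$. At each of the $O(\ell)$ levels, the terms with $\sqrt\lambda$ contribute at most $C\sqrt\lambda\sum_{i\in S}|a_i|\le C\sqrt s\|a\|_\lambda$. The other terms give the $U_p$. $\square$

Next we introduce a filter that suppresses low degrees. For $0<\tau\le1/2$ put
$$q_L=(1-e^{-\tau L})^m,\qquad L_0=\lceil m/\tau\rceil,\qquad (QK)(\rho)=\sum_{j=0}^m(-1)^j\binom mjK(e^{-j\tau}\rho).$$
The operator $Q$ multiplies the $L$th Taylor coefficient by $q_L$. We have $q_0=0$, and $q_L\ge1/2$ for $L\ge L_0$. Let $f_L$ be the Hermite component of $f$ of degree $L$, and define
$$\mathcal E(f)=\sum_Lq_L\,\mathbb Ef_L^2=\sum_{i,j=1}^da_ia_j\,QK_{t_i,t_j}(\rho_{ij}).$$
Then $0\le\mathcal E(f)\le a^\top\Gamma a$. The next lemma shows that distant features are almost orthogonal for $\mathcal E$.

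**Lemma 2.** *Let $0<D\le1$, $\tau\le cD^2/m^2$ and $0\le\rho\le1$. If $(t-t')^2+2(1-\rho)\ge D^2$, then $|QK_{t,t'}(\rho)|\le e^{-m}$.*

*Proof of Lemma 2.* The case $\rho=0$ is trivial. Otherwise $QK_{t,t'}(\rho)$ is an $m$th difference of $\phi(u)=K_{t,t'}(e^{-u})$, so
$$|QK_{t,t'}(\rho)|\le\tau^m\sup_{u>-\ln\rho}|\phi^{(m)}(u)|.\tag{4}$$
Let $0<u\le1$, let $\zeta$ be complex with $|\zeta-u|\le u/2$, and put $z=e^{-\zeta}$. Then $1-|z|^2\ge u/2$ and $|1-z|\le3u/2$. The identity
$$\operatorname{Re}\frac1{1\pm z}=\frac12+\frac{1-|z|^2}{2|1\pm z|^2}$$
and (2) give $|\phi'(\zeta)|\le Cu^{-1/2}e^{-(t-t')^2/(36u)}$. By Cauchy's estimate,
$$|\phi^{(m)}(u)|\le C(2m/u)^me^{-(t-t')^2/(36u)} .$$
For $u\ge1$, discs of radius $1/2$ give $|\phi^{(m)}(u)|\le C(2m)^m$.

Either $(t-t')^2\ge D^2/2$, or every $u$ in (4) satisfies $u\ge1-\rho\ge D^2/4$. In both cases the supremum is at most $(Cm^2/D^2)^m$. $\square$

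**Setting (A).** We may assume that $\mathcal T=-\mathcal T$. Take $\tau=c/m^2$, and define
$$A_t(L)=\sum_{i,j\in\Omega:\ t_i=t_j=t}a_ia_j\rho_{ij}^L=\Big\|\sum_{i\in\Omega:\ t_i=t}a_iv_i^{\otimes L}\Big\|^2\ge0 .$$
The Hermite coefficients of a step function oscillate and can vanish. The next lemma replaces their squares by the envelope $L^{-3/2}$.

**Lemma 3.** $\ \sum_{t\in\mathcal T}\sum_{L\ge L_0}L^{-3/2}A_t(L)\le C\|a\|_\lambda^2$.

*Proof of Lemma 3.* By (2), $K'_{t,t}(z)=(1-z)^{-1/2}W_t(z)$, where
$$W_t(z)=\tfrac2\pi(1+z)^{-1/2}e^{-t^2/(1+z)}.$$
Define $\chi_t$ on $\mathbb C\setminus[1,\infty)$ by $\chi_t(0)=0$ and
$$\chi_t'(z)=\frac1\pi\int_1^\infty\frac{W_t(u)}{(u-z)\sqrt{u-1}}\,du .$$
For $L\ge1$ its Taylor coefficients are
$$\chi_{t,L}=\frac1{\pi L}\int_1^\infty \frac{W_t(u)\,u^{-L}}{\sqrt{u-1}}\,du\in[cL^{-3/2},\,CL^{-3/2}].$$
The lower bound comes from the interval $[1,1+1/L]$, and the upper bound from $W_t(u)\le u^{-1/2}$. In particular $\chi_t$ extends continuously to $[-1,1]$.

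Since $(1-z)^{-1/2}=\frac1\pi\int_1^\infty(u-z)^{-1}(u-1)^{-1/2}du$, we have
$$K'_{t,t}(z)-\chi'_t(z)=\frac1\pi\int_1^\infty\frac{W_t(z)-W_t(u)}{(u-z)\sqrt{u-1}}\,du .$$
The right side is holomorphic in $\operatorname{Re}z>-1$. Put
$$R_{t,t'}(\rho)=K_{t,t'}(\rho)-\mathbf 1\{t=t'\}\chi_t(\rho)+\mathbf 1\{t=-t'\}\chi_t(-\rho).$$
On $[0,1]$ this is a sum of at most two functions. Each is either some $K_{t,t'}$ with $t\ne t'$, or is holomorphic in a neighborhood of $[0,1]$. Lemma 2 covers the first kind, with $D$ depending on $\mathcal T$. For the second kind, Cauchy's estimate bounds the supremum in (4) by $(Cm)^m$. Hence $|QR_{t,t'}|\le2e^{-m}$ on $[0,1]$. The same bound holds on $[-1,0]$, because $R_{t,t'}(-\rho)=-R_{t,-t'}(\rho)$.

Now write $\mathcal E(f)=\frac14\sum_{i,j\in\Omega}a_ia_jQK_{t_i,t_j}(\rho_{ij})$. The substitution $j\mapsto-j$ shows that the two terms involving $\chi_t$ contribute equally. Therefore
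$$\mathcal E(f)\ge\tfrac12\sum_t\sum_Lq_L\,\chi_{t,L}\,A_t(L)-2e^{-m}\|a\|_1^2 .$$
All terms of the double sum are nonnegative, and the lemma follows. $\square$

Take a stationary isotropic Poisson process of hyperplanes in $\mathbb R^J$. Scale it so that the number of hyperplanes separating $v$ from $v'$ has mean $|v-v'|/r$. Let $\mathcal P(r)$ put $i$ and $j$ in one cell if $t_i=t_j$ and no hyperplane separates $v_i$ from $v_j$. When $t_i=t_j$, this has probability $e^{-|v_i-v_j|/r}$.

**Lemma 4.** *If $r\le r_0:=\sqrt\tau/(3m)$, then $r\,\mathbb E\sum_{B\in\mathcal P(r)}a(B)^2\le C\|a\|_\lambda^2$.*

*Proof of Lemma 4.* The classical subordination formula gives
$$e^{-\sqrt{2-2\rho}/r}=\frac1{2\sqrt\pi\,r}\int_0^\infty e^{-2u(1-\rho)}\,u^{-3/2}e^{-1/(4r^2u)}\,du=\sum_{L\ge0}b_L\rho^L,$$
with $b_L\ge0$. Expanding $e^{2u\rho}$ and bounding the last exponential by one, we get
$$r\,b_L\le \frac{C}{L!}\int_0^\infty e^{-u}u^{L-3/2}\,du\le CL^{-3/2}\qquad(L\ge1).$$
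Evaluating the series at $\rho=1-m/L_0$ gives $\sum_{L<L_0}b_L\le e^{2m}e^{-\sqrt\tau/r}\le e^{-m}$.

The quantity to be bounded equals $r\sum_t\sum_Lb_LA_t(L)$. Lemma 3 bounds the terms with $L\ge L_0$. The remaining terms sum to at most $4e^{-m}\|a\|_1^2$. $\square$

Let $r_p=2^{-p}r_0$ and $\delta_p=mr_p$. By superposing independent processes, we may take the partitions $\mathcal P_p=\mathcal P(r_p)$ to be nested. The probability that some cell of some $\mathcal P_p$ has diameter greater than $\delta_p$ is at most $(\bar p+1)4d^2e^{-m}<1/2$.

Put $V_p=r_p\sum_{B\in\mathcal P_p}a(B)^2$. By Lemma 4 and Markov's inequality, some realization satisfies the hypotheses of Lemma 1 together with $\sum_pV_p\le C\ell\|a\|_\lambda^2$. Each level has at most $2s$ active cells, so $U_p\le\sqrt{2sV_p/r_p}$. Since $r_0\ge c/\ell^2$,
$$U_0+\sum_{p\ge1}\sqrt{\delta_p}\,U_p\le C\ell\sqrt{sV_0}+\sqrt{2sm}\sum_{p\ge1}\sqrt{V_p}\le C\sqrt{s\ell^3}\,\|a\|_\lambda .$$
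Lemma 1 proves the theorem in setting (A).

**Setting (B).** Different cut points may now be arbitrarily close. We restrict each cluster to a random circle and use the fact that it has few jumps there.

**Lemma 5.** *Let $k,N\ge1$ be integers, and let $F$ be a step function on $\mathbb R/2\pi\mathbb Z$ with at most $2k$ jumps. Suppose that $F=\alpha$ on one arc of length $1/N$ and $F=-\alpha$ on another. Then its Fourier coefficients satisfy*
$$\sum_{|\omega|>N}|\hat F(\omega)|^2\ge\frac{\alpha^2}{80k^2N}.$$

*Proof of Lemma 5.* Let $V(b)$ be the expected sum of squared increments of $F$ along a uniformly rotated grid of $b$ equally spaced points. Then
$$V(b)=4b\sum_\omega\sin^2(\pi\omega/b)\,|\hat F(\omega)|^2 .$$
Put $b=2N$ and $j=10k$. At most $2k$ increments are nonzero, and the grid with $jb$ points meets both arcs. Cauchy–Schwarz therefore gives $V(b)\le2kV(jb)$ and $V(jb)\ge2\alpha^2/k$.

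For $|\omega|\le N$ we have $\sin^2\frac{\pi\omega}{jb}\le\frac{\pi^2}{4j^2}\sin^2\frac{\pi\omega}{b}$. These frequencies thus contribute at most $\frac{\pi^2}{4j}V(b)\le\frac12V(jb)$ to $V(jb)$. Hence $\frac12V(jb)\le4jb\sum_{|\omega|>N}|\hat F(\omega)|^2$. $\square$

**Lemma 6.** *Let $0<D\le1$ and $\tau=cD^2/m^2$. Let $B\subset\Omega$ have diameter at most $\delta=c/\ell$, and put $f^B=\sum_{i\in B}a_ix_i$. Then*
$$\frac{w_B^2\,a(B)^2}{|B|^2}\le\frac{Cm^2}D\Big(\mathcal E(f^B)+\lambda\sum_{i\in B}a_i^2\Big).$$

*Proof of Lemma 6.* Let $(v,t)$ be a point of $B$ attaining $w_B$. Replacing $B$ by $-B$ if necessary, assume $t\ge0$. If $t>\sqrt{2\ell}$, then $w_B^2\le\lambda$ and the claim is immediate. Otherwise put $\eta=1/(1+t)$ and $N=\lceil\sqrt{2mL_0}\rceil$, so that $1/\eta\le N\le Cm^2/D$.

Let $g'$ be an independent copy of $g$. Put $g_\theta=g\cos\theta+g'\sin\theta$ and $F(\theta)=f^B(g_\theta)$. This is a step function with at most $2|B|$ jumps.

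Write $\langle v,g_\theta\rangle=\Lambda\cos(\theta-\theta_0)$ with $\Lambda\ge0$. For $i\in B$, write $v_i=\langle v_i,v\rangle v+u_i$, where $|u_i|\le\delta$. The following two events are independent.

* $\Lambda\ge t+2\eta$. This has probability $e^{-(t+2\eta)^2/2}\ge e^{-4}w_B^2$.
* $\sup_\theta|\langle u_i,g_\theta\rangle|\le\delta\sqrt{2\ell}$ for all $i\in B$. This has probability at least $1-2de^{-\ell}\ge3/4$.

On the second event, $x_i(g_\theta)$ is the sign of $\langle v,g_\theta\rangle-t_i(\theta)$, where
$$t_i(\theta)=\frac{t_i-\langle u_i,g_\theta\rangle}{\langle v_i,v\rangle},\qquad |t_i(\theta)-t|\le C\delta\sqrt\ell<\eta .$$
On the first event, $\langle v,g_\theta\rangle\ge(t+2\eta)(1-\eta^2/2)\ge t+\eta$ for $|\theta-\theta_0|\le\eta$. On both events, then, $F=a(B)$ on this arc and $F=-a(B)$ on the opposite arc. Lemma 5 gives
$$\mathbb E\sum_{|\omega|>N}|\hat F(\omega)|^2\ge\frac{c\,w_B^2\,a(B)^2}{|B|^2N}.$$

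On the other hand, $\mathbb E\,F(\theta)F(\theta')=\sum_L\mathbb E(f^B_L)^2\cos^L(\theta-\theta')$. The left side of the last display therefore equals $\sum_L\mathbb E(f^B_L)^2\,\mathbb P(|Y_L|>N)$, where $Y_L$ is a sum of $L$ independent random signs. This probability is at most $2e^{-m}$ for $L<L_0$, by Hoeffding's inequality, and at most $1\le2q_L$ for $L\ge L_0$. The sum is thus at most $2\mathcal E(f^B)+2\lambda\sum_{i\in B}a_i^2$. $\square$

Take $\delta_0=c/\ell$. At level $p$ put $D=\delta_p/\kappa$ and $\tau=cD^2/m^2$. Let $\mathcal P_p$ consist of the components of the graph joining points of $\Omega$ at distance less than $D$. These partitions are nested.

A connected subset of $\Omega_S$ has at most $\kappa$ points. So active cells have diameter at most $\delta_p$, and in an inactive cell a shortest path to $\Omega\setminus\Omega_S$ has at most $\kappa$ edges. The hypotheses of Lemma 1 therefore hold.

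Active cells come in pairs $B\ne-B$ with $f^B=f^{-B}$. Split $f-a_0$ into one term $f^B$ for each pair, plus a remainder. Features in different terms satisfy $|h_i\pm h_j|\ge D$ for both signs. By Lemma 2 and the symmetry of $K$, the cross terms in $\mathcal E(f)$ total at most $e^{-m}\|a\|_1^2$ in absolute value. Since $\mathcal E$ is nonnegative on the remainder,
$$\sum_{B\text{ active}}\mathcal E(f^B)\le2\|a\|_\lambda^2 .$$
We also have $\sum_{B\text{ active}}|B|^2\le2s\kappa$. Lemma 6 and Cauchy–Schwarz give
$$U_p^2\le C\kappa^2s\,\ell^2\,\delta_p^{-1}\|a\|_\lambda^2 .$$
Lemma 1 now yields $|\langle\psi,a\rangle|\le C\kappa\sqrt s\,\ell^2\|a\|_\lambda$. This completes the proof of Theorem 1. $\square$

### 3.3 The Noisy Case

The next theorem is the main result.

**Theorem 2.** *Let $\Sigma$ be any correlation matrix, and let $S=\{i\ge1:\bar\beta_i\ne0\}$ and $M$ be as in (A) or (B). Run Pair-OMP with $\bar k=\lceil C_1M\ell\rceil$ and $\lambda=C_2\bar k\ell^3/n$, for suitable absolute constants $C_1,C_2$. With probability at least $1-1/n$,*
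$$\|\hat\beta-\bar\beta\|_\lambda^2\le\varepsilon_n:=\frac{CM\ell^2\,(\sigma^2+\ell^2\|\bar\beta\|_2^2)}n .$$

In setting (A), the model error is thus at most $C_{\mathcal T}\,\ell^7(\sigma^2+\|\bar\beta\|_2^2)\,s/n$. The tuning does not use $\Sigma$, $\sigma$ or $\|\bar\beta\|_2$. For arbitrary cut points, the dependence on $s$ is still linear when the relevant features have bounded crowding, and it is never worse than cubic.

For group selection, define the isolation of feature $i$ by
$$\Delta_i=\min_{0\le j\le d,\ j\ne i}\ \min\{\mathbb P(x_i\ne x_j),\ \mathbb P(x_i\ne-x_j)\},$$
and let $\hat\Delta_i$ be its empirical version.

**Theorem 3.** *In the setting of Theorem 2, take any $\Theta>C\ell^4\varepsilon_n$. Select the groups containing a feature with $\hat\Delta_i\hat\beta_i^2>\Theta$. Suppose that every good group contains a feature with $\Delta_i\bar\beta_i^2\ge10\,\Theta$. Then, with probability at least $1-1/n$, the selected groups are exactly the good groups.*

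The irrelevant features may be arbitrarily collinear among themselves. Some condition on $\Delta_i\bar\beta_i^2$ is needed in general: moving the coefficient $\bar\beta_i$ to the nearest feature changes the law of the data by Kullback–Leibler divergence only $2n\Delta_i\bar\beta_i^2/\sigma^2$.

*Proof of Theorem 2.* Let $\hat{\mathbb P}$ be the empirical measure. By Chernoff's bounds, for a fixed event $E$ each of the inequalities
$$\hat{\mathbb P}(E)\le2\mathbb P(E)+u,\qquad\mathbb P(E)\le2\hat{\mathbb P}(E)+u\tag{5}$$
fails with probability at most $e^{-nu/8}$.

Bounds of the following type are known [7]. We include a short proof by Maurey's sampling method, applied level by level as in [3, 8].

**Lemma 7.** *With probability at least $1-1/(4n)$, every $a$ satisfies $a^\top\Gamma a\le C(\|Xa\|_2^2+\ell^3\|a\|_1^2)/n$.*

*Proof of Lemma 7.* Assume $\|a\|_1=1$ and put $f=\langle a,x\rangle$. Let $\alpha\in\{2^{-1},\dots,2^{-\bar p}\}$. Let $f'$ be the average of $\lceil32\alpha^{-2}\ln(4n)\rceil$ independent signed features $\operatorname{sign}(a_i)x_i$, drawn with probabilities $|a_i|$. By Hoeffding's inequality, some realization satisfies $(\mathbb P+\hat{\mathbb P})(|f-f'|>\alpha/4)\le1/n$.

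As $a$ varies, there are at most $\exp(C\ell^2/\alpha^2)$ possible functions $f'$. Apply (5) to all the events $\{|f'|>3\alpha/4\}$. With the stated probability, for all $a$ and $\alpha$,
$$\mathbb P(|f|>\alpha)\le2\hat{\mathbb P}(|f|>\alpha/2)+\frac{C\ell^2}{n\alpha^2}.$$
Multiply by $\alpha^2$ and sum over $\alpha$. The lemma follows from the pointwise bounds $f^2\le n^{-2}+4\sum_\alpha\alpha^2\mathbf 1\{|f|>\alpha\}$ and $\sum_\alpha\alpha^2\mathbf 1\{|f|>\alpha/2\}\le6f^2$. $\square$

Put $s_*=s+2\bar k+1\le4\bar k$. For $C_2$ large enough, the following hold together with probability at least $1-1/n$.

* **(E1)** $\|a\|_\lambda^2\le C_3\|\tilde Xa\|_2^2$ for every $s_*$-sparse $a$. This follows from Lemma 7 and $\|a\|_1^2\le s_*\|a\|_2^2$. The constant $C_3$ does not depend on $C_1$ or $C_2$.
* **(E2)** Both inequalities (5) hold with $u=\lambda$ for all the events $\{x_i\ne\pm x_j\}$. Hence $\|\tilde X(e_i\pm e_j)\|_2^2\le3\|e_i\pm e_j\|_\lambda^2$.
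* **(E3)** $\|\nu\|_2^2\le C\sigma^2n\ell$, and the projection of $\nu$ onto the span of any set of at most $s_*$ columns of $X$ has squared norm at most $C\sigma^2s_*\ell$. This follows from the chi-square tail bound and a union bound.

We now use the standard contraction argument for fully corrective greedy methods [18], with Theorem 1 in place of restricted strong convexity. Fix $k<\bar k$ and put
$$r=\tilde y-\tilde X\beta^{(k)},\qquad\gamma=\max_{i<j}\|\Pi_{ij}r\|_2,\qquad a=\bar\beta-\beta^{(k)} .$$
Consider only the features in $S\cup T^{(k)}$, and define $\psi_i=\langle r,\tilde Xe_i\rangle$ on them. The normal equations give $\psi_i=0$ on $T^{(k)}$, so $\psi$ is supported on $S$. By (E2), $|\psi_i\pm\psi_j|\le\sqrt3\,\gamma\|e_i\pm e_j\|_\lambda$. Theorem 1 and (E1) give
$$\langle r,\tilde Xa\rangle\le\gamma\sqrt{3C_3M}\,\|\tilde Xa\|_2 .$$
Consequently
$$\xi_k:=\mathcal L(\beta^{(k)})-\mathcal L(\bar\beta)=2\langle r,\tilde Xa\rangle-\|\tilde Xa\|_2^2\le3C_3M\gamma^2 .$$
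The next round lowers $\mathcal L$ by at least $\gamma^2$. So the positive part of $\xi_k$ shrinks by the factor $1-1/(3C_3M)$ in each round. With $C_1=3C_3$, (E3) gives
$$\xi_{\bar k}\le e^{-\ell}\mathcal L(0)\le C(\sigma^2\ell+s\|\bar\beta\|_2^2)/n .$$

Finally let $a=\hat\beta-\bar\beta$, which is $s_*$-sparse. Expanding $\mathcal L$, we find
$$\tfrac1n\|Xa\|_2^2+\lambda\|\hat\beta\|_2^2=\tfrac2n\langle\nu,Xa\rangle+\lambda\|\bar\beta\|_2^2+\xi_{\bar k}.$$
By (E3), $2\langle\nu,Xa\rangle\le\frac12\|Xa\|_2^2+C\sigma^2s_*\ell$. Hence
$$\|\tilde Xa\|_2^2\le C\big(\sigma^2\bar k\ell/n+\lambda\|\bar\beta\|_2^2\big),$$
and (E1) completes the proof. $\square$

*Proof of Theorem 3.* We work on the events (E1)–(E3). The vector $\psi=\sqrt{4\Delta_i+2\lambda}\,e_i$ satisfies (1). Apply Theorem 1 to it, in setting (B) with $s=\kappa=1$. Together with (E2), this gives for every $i\ge1$
$$\hat\Delta_i(\hat\beta_i-\bar\beta_i)^2\le(2\Delta_i+\lambda)(\hat\beta_i-\bar\beta_i)^2\le C\ell^4\varepsilon_n\le\Theta .$$
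So no feature with $\bar\beta_i=0$ passes the test.

If $\Delta_i\bar\beta_i^2\ge10\Theta$, then (E2) and $\lambda\|\bar\beta\|_2^2\le\Theta$ give
$$\hat\Delta_i\bar\beta_i^2\ge\tfrac12(\Delta_i-\lambda)\bar\beta_i^2>4\Theta.$$
By the triangle inequality, this feature passes the test. $\square$

## 4 Lower Bounds

### 4.1 Comparison with Group-OMP and Group Lasso

Two nearly identical factors suffice to slow down both standard methods. Similar examples for the Lasso with other designs appear in [7, 23].

Let $\sigma=1$, and take $d=100n+2$ binary factors cut at zero. Choose the correlation of $Z_1$ and $Z_2$ so that
$$\mathbb P(x_1\ne x_2)=\delta:=\frac1{100\sqrt n},$$
and let all other correlations vanish. Let $\bar\beta=e_1-e_2$. Every group is a single centered feature, and we run both methods without an intercept.

**Proposition 1.** *With probability tending to one, every iterate of Group-OMP and every Group Lasso solution, for every penalty level, has model error at least $\delta$. On the same data, Pair-OMP has model error $O(n^{-1}\ln^7n)$.*

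*Proof.* The second claim is Theorem 2. For the first, the following hold with probability tending to one:
$$\|y\|_2\ge0.9\sqrt n,\qquad\|X_1-X_2\|_2^2\le8n\delta,\qquad|\langle X_1-X_2,y\rangle|\le9n\delta .$$
By the Bai–Yin theorem [1], we may also assume that the $n$ singular values of the remaining $n\times100n$ sign matrix lie in $[8\sqrt n,12\sqrt n]$. Then $\max_j|\langle X_j,r\rangle|\ge0.8\|r\|_2$ for all $r$. For large $n$, every $r$ with $\|y-r\|_2\le18\sqrt{n\delta}$ therefore satisfies
$$|\langle X_1-X_2,r\rangle|\le60n\delta<0.64\sqrt n\le\max_j|\langle X_j,r\rangle| .\tag{6}$$

With $a=\beta-\bar\beta$, the model error of $\beta$ is
$$(1-\delta)(a_1+a_2)^2+\delta(a_1-a_2)^2+\sum_{j\ge3}a_j^2 .$$
Suppose that it is below $\delta$. Then $\beta_1>0>\beta_2$ and $\|X\beta\|_2\le18\sqrt{n\delta}$.

For a Group Lasso solution, the optimality conditions at $r=y-X\beta$ give $\langle X_1-X_2,r\rangle=2\max_j|\langle X_j,r\rangle|$. This contradicts (6).

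For a Group-OMP iterate, let $r$ be the residual at the moment when the later of features 1 and 2 is chosen. The fits are nested projections, so $\|y-r\|_2\le\|X\beta\|_2$. The earlier feature is orthogonal to $r$, so $|\langle X_1-X_2,r\rangle|=\max_j|\langle X_j,r\rangle|$. This again contradicts (6). $\square$

### 4.2 Minimax Optimality

Both terms in Theorem 2 are necessary, even with unlimited computation and known $\Sigma$.

**Proposition 2.** *Let $4\le s\le\min(n,d)$ and $b>0$, and let all factors be binary and cut at zero. For every estimator there are $\Sigma$ and an $s$-sparse $\bar\beta$ with $\|\bar\beta\|_2\le b$ for which the expected model error is at least*
$$c\max\left\{\min\Big(\frac{\sigma^2s}n,\,b^2\Big),\ \frac{b^2s}{n\sqrt{\ln s}}\right\}.$$

*Proof.* For the first term, take $\Sigma=I$ and $\bar\beta\in\{\pm\alpha\}^s$ with $\alpha^2=\min\{\sigma^2/(4n),b^2/s\}$. One sign change has Kullback–Leibler divergence at most $1/2$. Assouad's lemma [14] gives expected error at least $cs\alpha^2$.

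For the second term, let $Z_j=\sqrt{1-\epsilon^2}\,g_0+\epsilon g_j$ for $j\le s$, where $g_0,\dots,g_s$ are independent standard normals. Let the other factors be independent. Two of the first $s$ features disagree with probability $\delta\ge\epsilon/\pi$, so their Gram matrix is at least $2\delta I$.

All $s$ features agree except with probability $C\epsilon\sqrt{\ln s}$. Take $\epsilon=cs/(n\sqrt{\ln s})$. The corresponding $n\times s$ submatrix of $X$ then has expected rank at most $1+s/4\le s/2$.

Draw $\bar\beta$ uniformly from the sphere of radius $b$ in $\mathbb R^s$. Reversing its component in the kernel of this submatrix preserves both the prior and the data. That component has expected squared norm at least $b^2/2$. Hence the Bayes model error is at least $\delta b^2$. $\square$

When $\sigma^2s/n\le b^2$, this matches Theorem 2 in setting (A) up to logarithmic factors.

## 5 Concluding Remarks

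For discretized Gaussian factors with fixed cut points, a greedy search over pairs attains the minimax prediction rate up to logarithms, whatever the correlations. The proof relies on the jumps of the features and says nothing about continuous Gaussian designs. We have not optimized the logarithms or evaluated the method empirically.

Two gaps remain. First, the selection threshold in Theorem 3 grows with $M$ and $\|\bar\beta\|_2$, and we do not claim that it is optimal.

Second, for arbitrary cut points the best worst-case $M$ in Theorem 1 lies between $s^2$ and $s^3$, up to logarithms. To see the lower bound, let $Z_1,Z_2$ be independent and $Z_3=(Z_1+Z_2)/\sqrt2$. Cut each variable at the multiples of $1/q$ of absolute value at most $4\sqrt{\ln q}$, and take $\lambda=1/n=q^{-2}$. The staircase $\frac1{2q}\sum_t\operatorname{sign}(Z_j-t)$ is within $O(1/q)$ of $Z_j$ in $L^2$. So the relation $Z_1+Z_2-\sqrt2Z_3=0$ yields a vector $a$ with $\|a\|_\lambda=O(1/q)$. Let $\psi=c(1-|t|)_+$ on the features of the first factor, and zero elsewhere. It satisfies (1), has $s=2q-1$ nonzero entries, and has $\langle\psi,a\rangle=c/2$. Thus $M\ge c's^2$.

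Other open directions are models with interactions and latent distributions that are only log-concave.
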